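# The Value of Randomization for a Patrolling Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much does a patrolling sensor gain by moving at random? Can a fixed route do as well against an intruder who watches it? We answer these questions for a single sensor in $\mathbb R^d$ that guards $n$ weighted sites, each observable from its own region. We assume that the regions are convex, or that a most important site is a single point (a base). We allow our patrols to see beyond each region by a fixed, arbitrarily small fraction of its diameter. In the plane, randomization then improves the worst-case weighted detection delay by at most a constant factor. In every fixed dimension $d\ge3$, the largest possible improvement is $\Theta(\log\log n)$, and it is attained when the regions are balls. For instances with a base whose regions are balls or polytopes, we give polynomial-time algorithms with the same allowance. They compute a randomized patrol within a constant factor of optimal, and a deterministic patrol that meets the above bounds.

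## 1 Introduction

Consider a helicopter that must keep watch over a city indefinitely. Some sites matter more than others, and some can be seen from much farther away than others. An intruder follows the helicopter's movements and strikes at the worst place and time. Should the pilot fly a fixed route, or toss coins?

Krause *et al.* [2011] study such questions in a one-shot game. Their RSENSE algorithm turns an approximate path planner into a near-optimal distribution over paths, and they observe that a distribution can be arbitrarily better than any fixed choice. A patrol, however, can spread its choices over time. A site that is seen with probability $p$ might instead be seen once in every $O(1/p)$ trips. The difficulty is to arrange this for all sites at once. Independent sampling loses a factor of $\log n$, and the published algorithms for weighted patrolling in general metrics lose the same factor [Alamdari *et al.*, 2014; Gąsieniec *et al.*, 2022].

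We determine the true loss for one sensor in Euclidean space, given a small tolerance in its range and either convex regions or a base. The answer depends on the dimension.

- **In the plane the loss is a constant.** Our algorithm, SWEEP, converts a distribution over tours into a fixed sequence of tours that is only a constant factor longer on average. It serves regions of all sizes and frequencies simultaneously.
- **In three or more dimensions it is $\Theta(\log\log n)$.** The lower bound uses only balls, and survives a tripling of their radii.

The distinction has a geometric cause. Planar paths that exchange places must cross, so they can be sorted at no cost. In space they can pass one another without touching.

## 2 The Persistent Sensing Problem

There are $n\ge16$ sites. Site $i$ has a weight $h_i>0$, with $\max_i h_i=1$, and is observed whenever the sensor is in a nonempty compact region $R_i\subseteq\mathbb R^d$. A *patrol* is a curve $\pi:[0,\infty)\to\mathbb R^d$ of speed at most one. An intrusion at site $i$ that starts at time $t$ is detected after the delay

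$$T_i(t)=\inf\{s\ge0:\pi(t+s)\in R_i\}.$$

A *randomized patrol* $\sigma$ is a distribution over patrols. Its *loss* $\mathbf V(\sigma)$ is the least $W$ such that, for all $i$ and $t$,

$$h_i\,\mathbb E\big[T_i(t)\mid \pi|_{[0,t]}\big]\le W\quad\text{almost surely}.$$

Thus the intruder knows $\sigma$ and sees the past trajectory. For a deterministic patrol, $\mathbf V$ is the maximum weighted time between observations. Let $\mathrm{OPT}=\inf_\sigma\mathbf V(\sigma)$.

Let $R_i^\varepsilon$ be the set of points within distance $\varepsilon\operatorname{diam}R_i$ of $R_i$, and let $\mathbf V_\varepsilon$ be the loss for these enlarged regions. A point is not enlarged at all. The instance has a *base* if some site of weight one is a single point.

Throughout, $d\ge2$ and $\varepsilon\in(0,1]$ are fixed, and hidden constants depend only on them. Put $g_2(n)=1$, and $g_d(n)=\log\log n$ for $d\ge3$.

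**Theorem 1.** *Suppose that all regions are convex, or that there is a base. For every randomized patrol $\sigma$ there is a periodic deterministic patrol $\pi$ with*
$$\mathbf V_\varepsilon(\pi)\le O(g_d(n))\,\mathbf V(\sigma).$$

**Theorem 2.** *Suppose that there is a base, and that the regions are balls or polytopes with rational data. In polynomial time one can compute a randomized patrol with $\mathbf V_\varepsilon=O(\mathrm{OPT})$, and a periodic deterministic patrol with $\mathbf V_\varepsilon=O(g_d(n)\,\mathrm{OPT})$.*

**Theorem 3.** *For $d\ge3$ and all large $n$, there is an instance consisting of a base and balls for which $\mathrm{OPT}\le9$, while every deterministic patrol has $\mathbf V_1=\Omega(\log\log n)$.*

For arbitrary regions, some tolerance is necessary. Take a regular grid of $m$ points in the unit square, with a base at one corner, and make every set of $m/2$ grid points a region of weight one. Trips to random grid points give loss $O(1)$. A deterministic patrol of loss $W$ must visit more than $m/2$ grid points in every interval of length $W$. Hence $W=\Omega(\sqrt m)=\Omega(\sqrt{\log n})$.

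## 3 The SWEEP Algorithm

A *tour* is a closed polygonal curve that starts at a fixed point $o$. For a distribution $P$ over tours, $P(S)$ denotes the probability that the tour meets $S$. We number time slots $0,1,2,\dots$. A *block* of length $\tau$, always a power of two, is a set of $\tau$ consecutive slots starting at a multiple of $\tau$.

Theorems 1 and 2 follow from a rounding result that makes no reference to the sites.

**Theorem 4.** *Let $P$ be a finitely supported distribution over tours within distance $D$ of $o$, with mean length $\Lambda$. Let $N$ be a power of two, $0<r\le D$, and $\kappa=192\sqrt d$. There are tours for slots $0,\dots,N-1$ with the following property. Whenever $\rho\ge r$, $\operatorname{diam}S\le\rho$ and $P(S)\ge1/\tau\ge1/N$, every block of length $\tau$ has a tour that passes within $\kappa\rho$ of $S$.*

*Their total length is $O(N\Lambda)$ for $d=2$, and $O(N\Lambda\log\log(16D/r))$ for $d\ge3$. They can be found in time polynomial in $N$, $D/r$ and the size of $P$.*

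### 3.1 Reduction to Cubes

Scale so that $D=1/13$. We use $2^d$ grids, with origins in $\{0,1/3\}^d$. At level $k$, each grid consists of open cubes of side $16^{-k}$. We use levels $0,\dots,H$, where $H$ is the largest integer with $16^{-H}\ge12r$. We keep only the level-0 cubes within distance $D$ of $o$, and their descendants.

The *core* of a cube of side $s$ consists of its points at distance at least $s/12$ from its boundary. In each coordinate, the two available sets of grid lines are $s/3$ apart. So every point lies at depth at least $s/6$ in some cube of side $s$, and every set of $\ell_\infty$-diameter at most $s/12$ lies in the core of such a cube.

In particular, a cube $Q$ of level $k\ge1$ that is met by some tour lies in the core of a cube of level $k-1$, possibly from another grid. Fix one and call it the *anchor* of $Q$.

For a cube $Q$ of side $s$, put

$$y(Q)=P(\operatorname{core}Q),\qquad c(Q)=s\,y(Q).$$

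Call $Q$ *required* if $y(Q)\ge1/N$, and in that case let $\tau(Q)$ be the least power of two that is at least $1/y(Q)$. We will ensure the following.

> $(*)$ The closure of every required cube $Q$ is visited in every block of length $\tau(Q)$.

This gives the property in Theorem 4. If $12\rho>1$, then $o$ itself is within $\rho$ of $S$. Otherwise $S$ lies in the core of a cube $Q$ of side less than $192\rho$, and $\tau(Q)\le\tau$.

Cubes containing $o$ satisfy $(*)$ automatically, and these include all required cubes of level 0. Also, if $Q$ has level at least one and $Q'\subseteq Q$ is required, then the anchor of $Q$ is required and

$$\tau(\text{anchor of }Q)\le\tau(Q').\tag{1}$$

### 3.2 The Plane

Let $d=2$ and $\delta=1/96$. The first three steps are carried out separately in each of the four grids.

**Step 1: Measure progress.** Let $Q$ be a square of side $s$ with $o\notin Q$. If a tour $\gamma$ meets its core, let $t_0$ be the first time it does so. Let $I_Q(\gamma)$ be the maximal open time interval around $t_0$ during which $\gamma$ is in $Q$.

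At the end of this interval, $\gamma$ lies on a side of $Q$. Choose the most likely side, and let $\Gamma_Q$ be the corresponding set of tours. Its probability $p_Q$ lies between $y(Q)/4$ and $y(Q)$. We describe the case of the right side; the others are symmetric.

For $\gamma\in\Gamma_Q$, let $x_0$ be the abscissa of $\gamma(t_0)$. For $x\in(x_0,x_0+s/12)$, let $t_\gamma(x)\in I_Q(\gamma)$ be the first time after $t_0$ at which the abscissa is $x$. Define a measure on $Q$ by

$$\nu_Q(A)=\mathbb E\Big[\mathbf 1_{\Gamma_Q}\cdot\big|\{x:\gamma(t_\gamma(x))\in A\}\big|\Big].$$

Let $\ell(A)$ be the expected length of the tour inside $A$, counted with multiplicity. Since projection does not increase length,

$$\nu_Q\le\ell,\qquad \nu_Q(Q)=p_Qs/12\ge c(Q)/48.\tag{2}$$

**Step 2: Choose hubs.** The maximal squares not containing $o$ are *hubs*. For a hub $Q$, examine its children in the grid. An examined square $Q'$ becomes a *client* of $Q$ if

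$$\nu_Q(Q')>\delta\,c(Q'),\tag{3}$$

and its children are then examined in turn. Otherwise $Q'$ becomes a new hub, called a *successor* of $Q$, and the procedure restarts there. We stop at level $H$. Every square not containing $o$ is now a hub or a client.

**Lemma 5.** *In each grid, $\sum_{\text{hubs }Q}c(Q)\le96\Lambda$.*

*Proof.* Let $E_Q$ be $Q$ with its successors removed. These sets are disjoint. By (2), and because successors violate (3),

$$c(Q)/48\le\nu_Q(Q)\le\ell(E_Q)+\delta\sum_{\text{successors }Q'}c(Q').$$

Summing over all hubs gives $\sum c(Q)/48\le\Lambda+\sum c(Q)/96$. □

**Step 3: Straighten and sort.** Fix a hub $Q$. For each client $Q'$, averaging (3) over the width of $Q'$ gives an abscissa $x_{Q'}$ with

$$\Pr\big[\gamma\in\Gamma_Q\text{ and }\gamma(t_\gamma(x_{Q'}))\in Q'\big]>\delta\,y(Q').\tag{4}$$

For each tour in this event, let $t'$ be the first time at or after $t_\gamma(x_{Q'})$ at which $\gamma$ lies in no successor of $Q$. Call $t'$ a *marked time*. It lies in the closure of $I_Q(\gamma)$. Its *marked point* has abscissa $x_{Q'}$ and the ordinate of $\gamma(t')$.

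The marked point lies in the closure of $Q'$. Indeed, the successors are disjoint open squares, so $\gamma$ stays in one of them until time $t'$, and any successor that meets $Q'$ is contained in $Q'$. Note also that the marked time is a nondecreasing function of $x_{Q'}$.

Let $f_\gamma$ be the piecewise linear function through the marked points of $\gamma$, extended by constants to the full width of $Q$. If there are none, use a constant function with graph in $Q$. Let $L_Q(\gamma)$ be the length of the polygon inscribed in $\gamma$ at the marked times and the two ends of $I_Q(\gamma)$. The total variation of $f_\gamma$ satisfies $\operatorname{Var}f_\gamma\le L_Q(\gamma)$.

**Lemma 6.** *In each grid, $\sum_{\text{hubs }Q}\mathbb E[\mathbf 1_{\Gamma_Q}L_Q(\gamma)]\le193\Lambda$.*

*Proof.* Fix $\gamma$. Process the hubs with $\gamma\in\Gamma_Q$ from large to small, maintaining a finite set of times and the polygon they inscribe in $\gamma$. Initially the set holds the two ends of the tour. At hub $Q$, first add the ends of $I_Q(\gamma)$, and then add its marked times.

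No earlier time lies in $I_Q(\gamma)$. A hub disjoint from $Q$ contributes times in the closure of a disjoint open interval. A hub strictly containing $Q$ contributes times at which $\gamma$ is outside all of its successors, and hence outside $Q$.

Adding the two ends does not shorten the polygon. Adding the marked times replaces a chord of length at most $2s$, where $s$ is the side of $Q$, by a path of length $L_Q(\gamma)$. The final polygon is no longer than $\gamma$. Taking expectations, the sum in the lemma is at most $\Lambda+2\sum c(Q)$. Now apply Lemma 5. □

We next sort the graphs $f_\gamma$. At each client abscissa $x$, and at the two sides of $Q$, put

$$F_u(x)=\min\{v:\Pr[\gamma\in\Gamma_Q,\ f_\gamma(x)\le v]\ge u\},\qquad 0<u<p_Q,$$

and interpolate linearly in between. The graph of $F_u$ is *sweep $u$* of $Q$. For consecutive abscissae $x,x'$,

$$\begin{aligned}\int_0^{p_Q}|F_u(x)-F_u(x')|\,du&=\int\Big|\Pr[\Gamma_Q,\ f_\gamma(x)\le v]-\Pr[\Gamma_Q,\ f_\gamma(x')\le v]\Big|\,dv\\&\le\mathbb E\big[\mathbf 1_{\Gamma_Q}|f_\gamma(x)-f_\gamma(x')|\big].\end{aligned}$$

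Consequently

$$\int_0^{p_Q}\operatorname{Var}F_u\,du\le\mathbb E[\mathbf 1_{\Gamma_Q}L_Q(\gamma)].\tag{5}$$

By (4), the sweeps that meet the closure of a client $Q'$ include a whole *interval* of values $u$, of length greater than $\delta y(Q')$. The same holds for $Q'=Q$ when $y(Q)>0$. This step is where we need the plane.

**Step 4: Schedule the sweeps.** For $t=\sum_b t_b2^b$ in binary, let $\phi(t)=\sum_bt_b2^{-b-1}$ be the van der Corput sequence. Choose $\xi$ uniformly from $[0,1)$. Tentatively assign to slot $t$ all sweeps of $Q$ with

$$u\in\delta\,(\phi(t)+\xi+\mathbb Z).$$

Over any block of length $\tau$, these values form a full arithmetic progression with step $\delta/\tau$. So if $Q'$ is required and is either $Q$ or a client of $Q$, its closure is met in every block of length $\tau(Q')$.

It remains to connect the sweeps. Start with trivial tours, and process the hubs of all four grids by increasing level. Skip hubs of level 0, which have no sweeps, and hubs that contain no required square.

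For any other hub $Q$, its anchor $A$ already satisfies $(*)$ by induction. Move each sweep, within its block of length $\tau(A)$, to a slot that visits the closure of $A$. Insert it there as a closed detour. By (1), the move keeps the sweep in the same block of length $\tau(Q')$ for every required $Q'\subseteq Q$. This establishes $(*)$.

*Proof of Theorem 4 for $d=2$.* The detour for sweep $u$ has length at most

$$s+\operatorname{Var}F_u+2\cdot16\sqrt2\,s\le47s+\operatorname{Var}F_u.$$

By (5) and Lemmas 5 and 6, each grid contributes expected total length at most

$$\frac N\delta\sum_{\text{hubs }Q}\Big(47c(Q)+\mathbb E[\mathbf 1_{\Gamma_Q}L_Q(\gamma)]\Big)=O(N\Lambda).$$

There are polynomially many squares, and all the objects above are piecewise linear. The sum of our detour bounds is a step function of $\xi$ with polynomially many steps, so we can choose its best value. □

### 3.3 Higher Dimensions

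*Proof of Theorem 4 for $d\ge3$.* In each slot, concatenate $\lambda=\lceil\ln(H+2)\rceil$ independent samples from $P$. Process the required cubes not containing $o$ by increasing level. If the samples miss such a cube $Q$ in a block of length $\tau(Q)$, add a detour to $Q$ from a visit to its anchor. Such a visit exists by (1) and induction.

A miss has probability at most $e^{-\lambda}$, and the detour has length $O(s)$, where $s$ is the side of $Q$. So $Q$ adds expected length $O(Ne^{-\lambda}c(Q))$.

A tour that meets the core of $Q$ has length at least $s/12$ inside $Q$. Hence $\sum c(Q)\le12\Lambda$ over these cubes in any one level of one grid. The expected total length is therefore

$$N\Lambda\big(\lambda+O(He^{-\lambda})\big)=O(N\Lambda\log(H+2)).$$

Conditional miss probabilities are explicit products, so the method of conditional expectations makes the construction deterministic. □

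### 3.4 From Tours to Patrols

Theorem 4 bounds the average length of a tour. To bound delays, we must make every tour short.

Suppose each site has a *period* $\tau_i$ that is a power of two. Fix a compact convex set $K\ni o$. A *plan* on a block $J$ gives each slot a tour through a list of stops. Each stop is either $o$, or a point of $R_i^\varepsilon\cap K$ labelled by a site $i$ with $\tau_i\le|J|$. Every such site must have a stop in every sub-block of length $\tau_i$.

**Lemma 7.** *Let $M\ge\operatorname{diam}K$ be positive. Suppose that for each $2^j\le N$ we have a plan on $2^j$ slots with total length at most $M2^j$. Then we can efficiently construct a plan on $N$ slots in which every tour has length at most $60M$.*

*Proof.* Define the *load* of a block $J$ as the total length of its tours after deleting the stops with $\tau_i>|J|$. We first construct, by induction, plans $\Pi_j$ on $2^j$ slots with total length at most $2M2^j$ and load at most $4M|J|$ on every block $J$.

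In the given plan on $2^j$ slots, call $J$ *heavy* if its load exceeds $2M|J|$. The maximal heavy blocks are disjoint and cover fewer than half of the slots. In each of them, delete the stops with $\tau_i\le|J|$ and append the tours of $\Pi_{\log_2|J|}$. The result is a plan of total length at most $M2^j+2M2^{j-1}$.

A block inside a maximal heavy block inherits its load from the appended plan. Any other block $J$ had load at most $2M|J|$, and gains at most $2M|J|$. This completes the induction.

Now take $\Pi_{\log_2N}$. Let $b_j(t)$ be $M$ plus the length of tour $t$ restricted to periods at most $2^j$. This is nondecreasing in $j$. For each $t$, group the indices $j$ by the value $e=\lfloor\log_2(b_j(t)/M)\rfloor$.

For a group $\{j,\dots,j'\}$, cut the tour restricted to periods at most $2^{j'}$ into $2^{e+1}$ arcs of length at most $M$. Close each arc through $o$, which gives a *trip* of length at most $3M$. Allow these trips to run anywhere in the block of length $2^j$ containing $t$. Every stop whose period is between $2^j$ and $2^{j'}$ then stays in the block it has to serve.

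Consider a block $J$ of length $2^j$. Summing a geometric series, the number of trips confined to sub-blocks of $J$ is at most

$$\sum_{t\in J}4b_j(t)/M\le20|J|.$$

Assigning trips greedily, from the smallest blocks upward, therefore places at most 20 in each slot. □

**Lemma 8.** *Let $K\ni o$ be compact and convex, with diameter at most $D>0$. Let $P$ be a finitely supported distribution over tours in $K$ of length at most $3D$, with every $P(R_i)>0$. There is a periodic patrol in $K$ that visits each $R_i^\varepsilon$ with gaps $O(g_d(n)D/P(R_i))$.*

*Proof.* Put $\rho_i=\max\{\varepsilon\operatorname{diam}R_i,\ D/n\}/\kappa$. The set $R_i\cap K$ is a union of $O(1)$ compact sets of diameter at most $\rho_i$. One of them, $S_i$, has $P(S_i)=\Omega(P(R_i))$. Let $\tau_i$ be the least power of two that is at least $1/P(S_i)$, and let $N$ be the power of two in $[n,2n)$.

For each $2^j\le N$, apply Theorem 4 with $2^j$ slots and $r=D/(\kappa n)$. For each site with $\tau_i\le2^j$, choose in every block of length $\tau_i$ one stop within $\kappa\rho_i$ of $S_i$.

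If $\kappa\rho_i=D/n$, move that stop into $S_i$. These moves cost at most $2D$ per slot. Then project all stops onto $K$, which increases neither lengths nor distances to $S_i$. We obtain the plans needed for Lemma 7, with $M=O(g_d(n)D)$.

Finally, give each site with $\tau_i>N$ its own slot, and add a direct trip to $S_i$ there. Repeat the $N$ tours forever. Every slot lasts $O(M)$, so the gaps at site $i$ are $O(M\tau_i)$. □

The next lemma goes in the other direction.

**Lemma 9.** *Let $W,D>0$. Suppose $\mathbf V(\sigma)\le W$, and that the trajectory stays in a convex set $K\ni o$ lying within distance $D$ of $o$. Then there is a finitely supported distribution over tours in $K$ of length at most $3D$ with*
$$P(R_i)\ge\frac1{2m_i},\qquad m_i=\Big\lceil\frac{2W}{h_iD}\Big\rceil.$$

*Proof.* Cut time into intervals of length $D$. By Markov's inequality, any $m_i$ consecutive intervals contain a visit to $R_i$ with probability at least $1/2$. Choose one of the first $\prod_im_i$ intervals uniformly, and close that part of the trajectory through $o$. This gives the stated probabilities. Now group the curves by the set of regions they meet, and replace each group by a polygon through $o$ and one member's visits to those regions. □

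*Proof of Theorem 1.* Let $W=\mathbf V(\sigma)<\infty$ and $\Delta_i=W/h_i$. Since $T_i(t)\ge\operatorname{dist}(\pi(t),R_i)$, the trajectory almost surely stays within distance $\Delta_i$ of every $R_i$.

If there is a base, let $K$ be the ball of radius $W$ around it. Otherwise let $K$ be the intersection of these $n$ convex neighborhoods. Let $D=\operatorname{diam}K$. If $W=0$ or $D=0$, a stationary patrol has loss zero.

In the remaining case, discard every site with $K\subseteq R_i^\varepsilon$, since any patrol in $K$ serves it at all times. Every other site has $D\le3\Delta_i/\varepsilon$. With a base, this follows from $D=2W$. In the convex case we have $\Delta_i>\varepsilon\operatorname{diam}R_i$ and $D\le\operatorname{diam}R_i+2\Delta_i$.

Lemma 9, with any $o\in K$, now gives $P(R_i)=\Omega(D/\Delta_i)$. Lemma 8 gives gaps $O(g_d(n)\Delta_i)$. □

### 3.5 Computing the Distribution

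To find $P$ we run RSENSE, which needs a best-response subroutine. We use the structure theorem of Arora [1998] in the following form.

> For points of a lattice in a box of side $B$ lattice units, one of polynomially many shifts of the recursive halving of an enclosing box admits a *light* tour through the points that is at most twice as long as the shortest tour. Here light means that the tour crosses each facet of each cell $O(1)$ times, and only at $(\log B)^{O(1)}$ prescribed portals.

His dynamic program optimizes over light tours. It has one entry for each cell and each pattern of portal crossings.

**Lemma 10.** *Suppose the regions are balls or polytopes with rational data. Given prizes $\theta_i\ge0$ and $D>0$, let $Z$ be the largest total prize of the regions $R_i$ met by a tour of length at most $3D$. In polynomial time one can find a tour of length $O(D)$ that meets regions $R_i^\varepsilon$ of total prize at least $\alpha Z$, for a constant $\alpha>0$.*

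*Proof.* Discard the regions farther than $3D/2$ from $o$, so that $Z\ge\max_i\theta_i$. Round the prizes down to multiples of $\max_i\theta_i/(2n)$. This loses at most half of $Z$.

On a best tour, choose one point in each region it meets, and round these points to a lattice through $o$ of spacing $u=D/n$. For some shift there is a light tour of length $O(D)$ through $o$ and the rounded points. We try all shifts.

Let $s_i$ be the largest cell side that is at most $\max\{u,\ \varepsilon\operatorname{diam}R_i/(2\sqrt d)\}$. Only $O(1)$ cells of side $s_i$ are within $\sqrt d\,u$ of $R_i$. Give each of them the prize $\theta_i$. The light tour above collects cell prizes of at least $Z/2$.

Extend the dynamic program with an index for the total prize, which takes polynomially many values. Require a visit only to $o$, and credit a cell when it contains $o$ or has a nonempty crossing pattern. This finds a tour of length $O(D)$ with cell prizes at least $Z/2$.

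Each site is credited $O(1)$ times. If it is credited at all, the tour comes within $2\sqrt d\,s_i$ of $R_i$. So either the tour meets $R_i^\varepsilon$, or a detour of length $O(u)$ reaches $R_i$. These detours add $O(D)$ in total. □

*Proof of Theorem 2.* Let $o$ be the base and $D_0=\max_i\operatorname{dist}(o,R_i)$. Then $D_0\le\mathrm{OPT}\le2nD_0$, and we may assume $D_0>0$. We try $D=D_0,2D_0,4D_0,\dots$.

Put $h_i'=\max\{h_i,1/n\}$. If $D>\mathrm{OPT}$, Lemma 9 with $W=D$ gives a distribution with $P(R_i)\ge h_i/6$. Mixing it equally with a direct trip to a uniformly random site gives $P(R_i)\ge h_i'/12$.

Run RSENSE with the payoffs

$$G_i(\gamma)=\frac{\mathbf 1[\gamma\text{ meets }R_i^\varepsilon]}{nh_i'}\in[0,1].$$

Answer its distribution $\mu_t$ over sites by Lemma 10, with $\theta_i=\mu_t(i)/(nh_i')$. By averaging over $P$, each answer $\gamma_t$ has $\sum_i\mu_t(i)G_i(\gamma_t)\ge\alpha/(12n)$.

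After $T=4\lceil\ln n/\eta^2\rceil$ rounds, the regret bound of Freund and Schapire [1999] gives

$$\min_i\frac1T\sum_tG_i(\gamma_t)\ge\frac1T\sum_t\sum_i\mu_t(i)G_i(\gamma_t)-\eta.$$

Take $\eta=\alpha/(24n)$. The uniform distribution on the answers then meets each $R_i^\varepsilon$ with probability at least $\alpha h_i/24$. This can be checked, and the first guess that passes has $D\le2\,\mathrm{OPT}$.

Flying independent samples from this distribution gives $\mathbf V_\varepsilon=O(D)$, because the current tour ends within time $O(D)$ and the later tours are fresh.

For the deterministic patrol, compute the distribution with tolerance $\varepsilon/4$. Apply Lemma 8 to the enlarged regions, again with tolerance $\varepsilon/4$, taking $K$ to be a cube of side $O(D)$. The two enlargements together stay inside $R_i^\varepsilon$. In that lemma both $N$ and $D/r$ are $O(n)$, so the running time is polynomial. □

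## 4 A Matching Lower Bound in Space

We prove Theorem 3 for $d=3$. Larger $d$ follows by projecting the patrol onto $\mathbb R^3$.

The instance is a hierarchy of thin strands. Tilting the strands by a slope $\theta$ at one level lengthens them by only $O(\theta^2)$. The cost of switching between them is linear in $\theta$, and a deterministic patrol has to switch at every level.

### 4.1 Construction

Let $m\ge8$ be even, and set

$$q=2^{m+2},\qquad k=240m^2q,\qquad L=k^2,\qquad w_j=\frac{q^{-j}}{20mqk}.$$

Give each $(m/2)$-subset $A$ of $\{0,\dots,m-1\}$ its own multiple $x_A$ of $1/q$ in $[3/8,5/8]$. For $a\in\{0,\dots,m-1\}$, let $z_a:\mathbb R\to[0,10m]$ be continuous, have period one, and be linear between consecutive multiples of $1/q$. We require $z_a(x_A)=0$ if $a\in A$, and $z_a(x_A)=10m$ otherwise.

For a word $\omega=a_1\cdots a_j$ with $0\le j\le L$, *strand* $\omega$ is the graph of

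$$f_\omega(x)=\sum_{l=1}^jw_l\,\big(a_l,\ z_{a_l}(q^lx)\big)\in\mathbb R^2,\qquad 0\le x\le1.$$

The derivative of term $l$ has norm at most $1/(2k)$. It has mean zero on each grid interval of length $q^{-l}$, and is constant on each grid interval of length $q^{-l-1}$. The derivatives of different terms are therefore orthogonal, and

$$\int_0^1|f_\omega'|^2\le\frac L{4k^2}=\frac14.\tag{6}$$

The *tube* of $\omega$ is

$$U_\omega=\{(x,v):0\le x\le1,\ |v-f_\omega(x)|\le w_j/4\}.$$

For a parent $\omega$ of length $j-1$ and letters $a\ne b$, we have at every $x$

$$|f_{\omega a}-f_{\omega b}|\ge w_j,\qquad|f_{\omega a}-f_\omega|\le11mw_j,\qquad w_{j-1}/4\ge13mw_j.\tag{7}$$

So the children's tubes are disjoint and lie inside the parent's tube.

For $1\le j\le L$, a *cell* of level $j$ is the part of a tube $U_\omega$, with $|\omega|=j-1$, over an interval $[bq^{-j},(b+1)q^{-j}]$ with $b$ an integer. There are $m^{j-1}q^j$ such cells. For each cell and each $A$, create a ball with

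- center $(x,f_\omega(x))$, where $x=(b+x_A)q^{-j}$,
- radius $mw_j$, and
- weight $m^{1-j}$.

Add a base at the origin. Then $n\le1+L(mq)^L2^m$ and $L=2^{O(m)}$, so $m=\Omega(\log\log n)$. Other values of $n$ are obtained by duplicating sites.

### 4.2 Analysis

**The randomized patrol.** Repeatedly choose a uniformly random word of length $L$, fly along its strand, and return to the base. By (6), each trip has length at most 3.

A strand with prefix $\omega a$, where $a\in A$, passes within $(m-1)w_j+w_j/4$ of the center of each ball for $\omega$ and $A$. So each trip meets a given level-$j$ ball with probability at least $m^{1-j}/2$. From any history, the expected delay is at most $3+6m^{j-1}$. Hence $\mathrm{OPT}\le9$.

**Deterministic patrols.** Suppose a deterministic patrol has $\mathbf V_1\le C=m/32$. Then it visits every tripled level-$j$ ball in every time window of length $Cm^{j-1}$. Fix a level $j$ and such a window, and write $w=w_j$.

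On each cell, the parent function $f_\omega$ is linear. Call the cell *good* if $|f_\omega'|\le1$ there. By (6), at least three quarters of the cells are good. The *waste* of a cell is the length that the patrol travels during the window in the interior of the cell but outside its children's tubes.

**Lemma 11.** *If a good cell has waste less than $w/6$, then the patrol travels at least $mq^{-j}/8$ in its interior during the window.*

*Proof.* Fix $A$. Every point $(x,v)$ of the tripled ball satisfies $|v-f_\omega(x)|\le6mw$. Its abscissa is within $3mw$ of the center's, and so is at least $q^{-j}/3$ from both ends of the cell. By (7), the tripled ball lies in the interior of the cell, at distance at least $w$ from its boundary.

The patrol also visits other good cells during the window. So it contains an arc that joins the tripled ball to the boundary of the cell through the interior. This arc has length at least $w$, and therefore meets the tube of some child $a$.

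The function $\psi(x,v)=|v-f_{\omega a}(x)|$ is 3-Lipschitz on the cell. By (7), points with $w/4<\psi<3w/4$ lie in no child's tube. Crossing this range would waste at least $w/6$. Hence $\psi<3w/4$ along the whole arc. This has two consequences.

First, $a\in A$. Otherwise, at the abscissa where the arc meets the tripled ball, child $a$ would be at least $10mw-3mw$ from its parent. That would give $\psi\ge mw$.

Second, by (7) the arc cannot reach the lateral boundary of the cell, so it reaches an end. It therefore travels at least $q^{-j}/3-w/6\ge q^{-j}/4$ in the tube of child $a$.

The children obtained in this way meet every $(m/2)$-subset, so there are more than $m/2$ of them. Their tubes are disjoint, which proves the lemma. □

*Proof of Theorem 3.* The patrol travels at most $Cm^{j-1}$ during the window. So it can travel $mq^{-j}/8$ in at most a fraction $8C/m=1/4$ of the cells. By Lemma 11, at least half of all cells have waste at least $w_j/6$. The total waste at level $j$ in this window is thus at least

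$$\frac{m^{j-1}q^jw_j}{12}=\frac{m^{j-1}}{240mqk}.$$

The interval $[0,Cm^{L-1}]$ splits into $m^{L-j}$ such windows. Waste at level $j$ lies inside the tubes of level $j-1$ and outside those of level $j$, so different levels count disjoint parts of the trajectory. Summing over the levels,

$$Cm^{L-1}\ge\frac{L\,m^{L-1}}{240mqk}=m^L.$$

This contradicts $C=m/32$. Every deterministic patrol therefore has $\mathbf V_1>m/32=\Omega(\log\log n)$. □

## 5 Related Work

Krause *et al.* [2011] compute randomized sensing strategies from approximate best responses, building on Freund and Schapire [1999]. Their adversary knows the distribution but does not see the path being flown. We use their algorithm to obtain a distribution, and show how much of its value a fixed schedule can keep.

The closest model is that of Klaška *et al.* [2022], who minimize the expected detection time against an observing attacker on a graph. They give an example in which randomization beats every deterministic strategy. Kempe *et al.* [2018] construct evenly spaced visit sequences for security games without travel costs. We know of no earlier tight bound on the advantage of randomization for a moving sensor with a range.

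For deterministic patrols of point sites in general metrics, Alamdari *et al.* [2014] and Gąsieniec *et al.* [2022] give ratios logarithmic in $n$ or in the spread of the weights. Afshani *et al.* [2020] treat teams of robots, and Bosman *et al.* [2017] study a closely related replenishment problem. These results compare against deterministic schedules and do not cover sensing regions. With equal weights, the deterministic problem is closely related to TSP with neighborhoods [Dumitrescu and Mitchell, 2003].

Several of our ingredients come from elsewhere.

- Sampling $O(\log\log n)$ times and repairing the misses, as in Section 3.3, follows the approach of Bosman and Olver [2020] to inventory routing.
- Our hubs form a stopping-time decomposition in the spirit of Jones [1990] and David and Semmes [1993]. The shifted grids are a standard device in that area [Okikiolu, 1992].
- Friggstad and Swamy [2014] shortcut fractional routes to monotone paths before rounding them.
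- The contrast between quadratic and linear costs in Section 4 also drives the online Steiner tree lower bound of Alon and Azar [1993].
- Chuzhoy *et al.* [2008] obtain doubly logarithmic hardness for network design by nesting set cover instances.

## 6 Conclusions

We determined how much randomization can help a single patrolling sensor in Euclidean space, for convex regions or instances with a base, given a fixed tolerance in the sensing range. The advantage is bounded by a constant in the plane, and is $\Theta(\log\log n)$ in the worst case in every fixed higher dimension. With a base, and with balls or polytopes as regions, the patrols can be computed in polynomial time. Our constants are large, and we have not tried to reduce them. We do not know whether the tolerance can be removed for disks, or whether the planar bound extends to environments with obstacles and to teams of sensors.

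## References

[Afshani *et al.*, 2020] P. Afshani, M. de Berg, K. Buchin, J. Gao, M. Löffler, A. Nayyeri, B. Raichel, R. Sarkar, H. Wang, and H.-T. Yang. Approximation algorithms for multi-robot patrol-scheduling with min-max latency. arXiv:2005.02530, 2020.

[Alamdari *et al.*, 2014] S. Alamdari, E. Fata, and S. L. Smith. Persistent monitoring in discrete environments: Minimizing the maximum weighted latency between observations. *Int. J. Robotics Research*, 33(1), 2014.

[Alon and Azar, 1993] N. Alon and Y. Azar. On-line Steiner trees in the Euclidean plane. *Discrete & Computational Geometry*, 10, 1993.

[Arora, 1998] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5), 1998.

[Bosman and Olver, 2020] T. Bosman and N. Olver. Improved approximation algorithms for inventory problems. In *IPCO*, 2020.

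[Bosman *et al.*, 2017] T. Bosman, M. van Ee, Y. Jiao, A. Marchetti-Spaccamela, R. Ravi, and L. Stougie. Approximation algorithms for replenishment problems with fixed turnover times. arXiv:1712.05218, 2017.

[Chuzhoy *et al.*, 2008] J. Chuzhoy, A. Gupta, J. Naor, and A. Sinha. On the approximability of some network design problems. *ACM Trans. Algorithms*, 4(2), 2008.

[David and Semmes, 1993] G. David and S. Semmes. *Analysis of and on Uniformly Rectifiable Sets*. AMS, 1993.

[Dumitrescu and Mitchell, 2003] A. Dumitrescu and J. Mitchell. Approximation algorithms for TSP with neighborhoods in the plane. *J. Algorithms*, 48(1), 2003.

[Freund and Schapire, 1999] Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29, 1999.

[Friggstad and Swamy, 2014] Z. Friggstad and C. Swamy. Approximation algorithms for regret-bounded vehicle routing and applications to distance-constrained vehicle routing. In *STOC*, 2014.

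[Gąsieniec *et al.*, 2022] L. Gąsieniec, T. Jurdziński, R. Klasing, C. Levcopoulos, A. Lingas, J. Min, and T. Radzik. Perpetual maintenance of machines with different urgency requirements. arXiv:2202.01567, 2022.

[Jones, 1990] P. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102, 1990.

[Kempe *et al.*, 2018] D. Kempe, L. Schulman, and O. Tamuz. Quasi-regular sequences and optimal schedules for security games. In *SODA*, 2018.

[Klaška *et al.*, 2022] D. Klaška, A. Kučera, V. Musil, and V. Řehák. Minimizing expected intrusion detection time in adversarial patrolling. arXiv:2202.01095, 2022.

[Krause *et al.*, 2011] A. Krause, A. Roper, and D. Golovin. Randomized sensing in adversarial environments. In *IJCAI*, 2011.

[Okikiolu, 1992] K. Okikiolu. Characterization of subsets of rectifiable curves in $\mathbb R^n$. *J. London Math. Soc.*, 46, 1992.
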